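# Superlinear Convergence near Critical Multipliers via Nested Randomized Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraint Jacobian of an equality-constrained problem loses rank, Newton-type methods are often drawn to *critical* Lagrange multipliers and slow down to a linear rate. We show that the error of a randomized sketching solver can remove this slowdown. The method adds Gaussian sketches of the Lagrangian Newton system one at a time, keeps the earlier ones, and stops once the relative residual is below a *fixed* tolerance. It has no regularization parameter and makes no rank decision. We analyze it under a transversality condition which, for arbitrary smooth constraints and almost every objective Hessian, holds at all multipliers simultaneously. From every starting point close enough to a KKT point, critical or not, the KKT residual decays *doubly exponentially* with probability arbitrarily close to one. From an arbitrary starting point, almost every run that accumulates at such a KKT point converges at this rate. On a model problem, sharpening the tolerance, which is the usual route to superlinear convergence, brings the linear rate back.

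## 1 Introduction

Consider the program

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Sequential quadratic programming (SQP) for (1) is Newton's method for the Karush–Kuhn–Tucker (KKT) equation $F(z):=\nabla\mathcal L(z)=0$. Each step solves

$$\Gamma(z)u=-F(z),\qquad \Gamma=\nabla^2\mathcal L=\begin{pmatrix}H&G^T\\ G&0\end{pmatrix},\tag{2}$$

where $H=\nabla_x^2\mathcal L$ and $G$ is the constraint Jacobian.

Hong et al. (2023) solve (2) by randomized iterative sketching and stop on a relative residual test. Assuming that $G$ has full row rank and that second-order sufficiency holds, they prove a linear rate for a constant tolerance and a superlinear rate for a vanishing one. In that setting, the sketching error is what limits the rate.

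If $G$ loses rank at a solution, the multipliers form an affine set of positive dimension. A multiplier is *critical* if some $\xi\neq0$ satisfies $G\xi=0$ and $H\xi\in\mathrm{col}(G^T)$. Critical multipliers usually form a thin subset, yet they attract exact Newton iterates, which then converge only linearly (Izmailov & Solodov, 2015). Since exact steps are slow here, we ask: *can the error of the sketching solver make the method faster than exact Newton?*

### 1.1 Main Results

The answer is yes, for a solver that retains its sketches within each outer iteration. We call the resulting method **NestedSketch-Newton**. Its only parameter is a constant tolerance $\theta\in(0,1)$, and every value of $\theta$ works.

Let $z^\star$ be a KKT point satisfying the transversality condition in Assumption 3.2. Theorem 4.5 shows that for every $\delta>0$ there is a constant $K$ such that, from *every* $z_0$ close enough to $z^\star$, with probability at least $1-\delta$,

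$$\|F(z_k)\|\le K\exp\big(1-e^{k/K}\big)\,\|F(z_0)\|\qquad\text{for all }k\ge1 .$$

Thus $O(\log\log(1/\epsilon))$ iterations reduce the residual by a factor $\epsilon$, uniformly over the starting point. We assume no constraint qualification, no second-order condition and no Lipschitz error bound. Transversality holds at all multipliers for arbitrary constraints and almost every objective Hessian (Proposition 3.3). Corollary 4.6 gives an almost sure statement for arbitrary starting points.

Two features of the solver produce this behavior. Its random error rotates the direction from which the iterates approach a critical multiplier, whereas an exact step asymptotically preserves that direction. Once the direction is favorable, early stopping ignores the nearly singular part of (2), which would otherwise pull the multiplier back. On the model problem of Section 5, exact solves, small summable tolerances, and GMRES with the same constant tolerance all converge linearly from an open set of starting points.

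### 1.2 Related Literature

**Sketched Newton methods.** Sketch-and-project solvers are due to Gower & Richtárik (2015). Hong et al. (2023) and Na & Mahoney (2022) use them within SQP under a full-rank assumption, and Yuan et al. (2022) apply them to nonlinear equations. The linear solver used here, which grows a sketch until a stopping test holds, is that of Patel et al. (2021). Our contribution is the analysis of the nonlinear iteration it generates.

**Degenerate constraints.** Stabilized SQP (Wright, 1998; Hager, 1999) converges superlinearly near noncritical multipliers (Izmailov & Solodov, 2012). So does the Levenberg–Marquardt method, because a Lipschitz error bound holds there (Yamashita & Fukushima, 2001). Zeng (2021) and Rebjock & Boumal (2024) obtain fast rates at nonisolated solutions by truncating the linear solve, under conditions that also imply such a bound. Lee & Wright (2026) allow Hölderian error bounds with exponents close enough to one. At the critical multipliers covered here, the exponent is exactly $1/2$.

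**Critical multipliers.** Izmailov et al. (2018) prove that, under 2-regularity, Newton's method, stabilized SQP, Levenberg–Marquardt and LP-Newton converge to a critical solution at a linear rate from a starlike set with nonempty interior. Their regularity condition holds in the simplest critical case of our assumptions. Existing remedies modify the method:

- They stabilize along an estimated degeneracy subspace (Izmailov & Uskov, 2017), or replace the dual iterate by a function of the primal one (Fischer et al., 2020).
- They over-relax the steps within a starlike convergence domain (Kelley & Suresh, 1983; Griewank, 1985).
- They deflate the system using ranks and higher derivatives (Leykin et al., 2006; Hauenstein & Wampler, 2013).

To our knowledge, no superlinear rate from a full neighborhood of a critical multiplier was known for a method that only solves (2) inexactly.

**Techniques.** Lemma 3.4 combines the discrepancy principle for inverse problems (e.g., Hanke, 1997) with a range-finder estimate in the style of Halko et al. (2011). Rescaling to a homogeneous quadratic model is standard for singular Newton iterations (Griewank, 1985). Assumption 3.2 is the analogue of transversality in semidefinite programming (Shapiro, 1997).

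**Notation.** Let $N=n+m$, and let $\|\cdot\|$ be the Euclidean or spectral norm. The singular values of $\Gamma(z)$ are $\sigma_1(z)\ge\dots\ge\sigma_N(z)$, with $\sigma_0=\infty$ and $\sigma_{N+1}=0$. For $y\in\mathbb R^N$ we write $y=y_{\le j}+y_{>j}$, where $y_{\le j}$ keeps the first $j$ coordinates. We abbreviate $F_k=F(z_k)$, $\Gamma_k=\Gamma(z_k)$ and $a\wedge b=\min\{a,b\}$. The law of a run started at $z$ is $\mathbb P_z$.

## 2 NestedSketch-Newton

### 2.1 Nested Randomized Sketching

At a point $z$, draw $S\in\mathbb R^{N\times N}$ with independent standard normal entries, and let $S_j$ consist of its first $j$ columns. With $F=F(z)$ and $\Gamma=\Gamma(z)$, the inner iterates and residuals are

$$u_0=0,\qquad u_j=-(S_j^T\Gamma)^\dagger S_j^TF,\qquad r_j=\Gamma u_j+F.\tag{3}$$

If the system $S_j^T(\Gamma u+F)=0$ is consistent, then $u_j$ is both its least-norm solution and its solution nearest to $u_{j-1}$. Hence (3) is the inner update of Hong et al. (2023), with nested sketches in place of independent ones. Each inner iteration needs one product of $\Gamma$ with a new column and an orthogonalization against the earlier products.

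### 2.2 Fixed Accuracy Condition and Iterate Update

The solver stops at the first $j\ge0$ such that

$$\|r_j\|\le\theta\|F\|,\tag{4}$$

or at $j=N$ if there is no such index. We denote its output by $\Delta=\Delta(z,S)$. The tolerance of Hong et al. (2023) contains a factor that vanishes with the least singular value of $G$. We drop this factor, use the unmodified Hessian, and take unit steps.

> **Algorithm 1** (NestedSketch-Newton)
>
> **Input:** $z_0\in\mathbb R^N$ and $\theta\in(0,1)$. For $k=0,1,2,\dots$:
> 1. Draw a fresh standard Gaussian matrix $S$, column by column.
> 2. Compute (3) at $z_k$ until (4) holds or $j=N$.
> 3. Set $z_{k+1}=z_k+u_j$.

The iterates form a Markov chain, and KKT points are absorbing.

## 3 Well-posedness and Stability

We first show that near a KKT point the solver meets (4) with a short step, with high probability, although $\Gamma$ may be arbitrarily ill-conditioned. All proofs are in the appendix.

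Fix a KKT point $z^\star=(x^\star,\lambda^\star)$ and put

$$\mathcal N=\{0\}\times\ker G(x^\star)^T,\qquad \mathcal Z=z^\star+\mathcal N,\qquad E^\star=\ker\Gamma(z^\star)\cap\mathcal N^\perp .$$

The set $\mathcal Z$ consists of the KKT points with primal part $x^\star$, and $\mathcal N\subset\ker\Gamma(z)$ for all $z\in\mathcal Z$. Taking primal parts maps $E^\star$ bijectively onto $\{\xi:G\xi=0,\ H\xi\in\mathrm{col}(G^T)\}$. So $\lambda^\star$ is critical exactly when $E^\star\ne\{0\}$.

For $\mu\in\mathcal N$ with dual coordinates $\mu_1,\dots,\mu_m$, let

$$A(\mu)=\begin{pmatrix}\sum_l\mu_l\nabla^2c_l(x^\star)&0\\0&0\end{pmatrix},\qquad\text{so that}\quad\Gamma(z^\star+\mu)=\Gamma(z^\star)+A(\mu).$$

**Assumption 3.1.** The functions $f$ and $c$ are four times continuously differentiable.

**Assumption 3.2** (Transversality). Every quadratic form on $E^\star$ equals $h\mapsto h^TA(\mu)h$ for some $\mu\in\mathcal N$.

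Assumption 3.2 is vacuous at a noncritical multiplier. If $\dim E^\star=1$, it says that the zero eigenvalue of the reduced Hessian moves with nonzero speed along some line of multipliers. If also $\dim\mathcal N=1$, it gives the 2-regularity under which Izmailov et al. (2018) prove linear attraction. The next result shows that the assumption is generic, however degenerate the constraints are.

**Proposition 3.3** (Genericity). Replace $f$ by $f+\frac12(x-x^\star)^TW(x-x^\star)$, which leaves $\mathcal Z$ unchanged. For almost every symmetric $W$, Assumption 3.2 holds at every point of $\mathcal Z$.

The first lemma concerns the linear solver alone. If (2) has a short approximate solution, the solver stops before its step becomes long.

**Lemma 3.4** (Early stopping regularizes). Let $\Gamma$ be any symmetric matrix, and let $F=\Gamma v+e\neq0$ with $\|e\|\le\epsilon\|F\|$. With probability at least $1-C\epsilon^{1/4}$, the solver meets (4) and $\|\Delta\|\le2\|v\|$. Here $C$ depends only on $N$ and $\theta$.

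In the remaining lemmas, Assumptions 3.1 and 3.2 are in force. We let $U$ be a sufficiently small open ball centered at $z^\star$, and constants $C$ depend only on $f,c,z^\star,\theta$. Let $\hat z$ be the projection of $z$ onto $\mathcal Z$, and let $\rho(z)=\|z-\hat z\|$.

**Lemma 3.5** (Local geometry). There is $a_0>0$ such that:

(i) $\rho(z)^2\le C\|F(z)\|$ for all $z\in U$.

(ii) If $z\in\mathcal Z\cap U$ and $\sigma_{d+1}(z)\le a_0$, then some $\bar z\in\mathcal Z$ satisfies $\operatorname{rank}\Gamma(\bar z)\le d$ and $\|\bar z-z\|\le C\sigma_{d+1}(z)$.

Expanding $F$ around a suitable $\bar z$ supplies the approximate solution that Lemma 3.4 requires.

**Lemma 3.6** (Step length). Let $\beta=4^{-N-2}$, $z\in U\setminus\mathcal Z$ and $1\le X\le\rho(z)^{-1/2}$. With probability at least $1-CX^{-\beta}$, the solver meets (4) and $\|\Delta\|\le X\rho(z)$.

## 4 Local Convergence

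We measure progress by $Y_k$ and compare it with an envelope $g_K$, where

$$Y_k=\|F_k\|+\|z_k-z_{k-1}\|^2,\qquad g_K(k)=K\exp\big(1-e^{k/K}\big),\quad K\ge2.\tag{5}$$

The analysis counts the singular values that are large compared with $\|F\|^{1/2}$. A sequence of points $z^i\to z^\star$ in $U\setminus\mathcal Z$ has *level* $d$ if

$$\|F(z^i)\|=o\big(\sigma_d(z^i)^2\big)\qquad\text{and}\qquad\sigma_{d+1}(z^i)^2=O\big(\|F(z^i)\|\big).$$

Every such sequence has a subsequence with a level $d\in\{0,\dots,N\}$. We call the sequence *slow* if $\|F(z^i)\|=O(\rho(z^i)^2)$. This is the pattern that exact Newton iterates follow when they are attracted to a critical multiplier.

For $1\le d\le N$ and small $\eta>0$, define the *fast region*

$$\mathcal G_d=\Big\{z\in U:\ (\sigma_{d+1}+\rho)\rho\le\eta\|F\|,\quad \sigma_{d+1}+\|F\|^{1/2}<\eta\,\sigma_d\Big\}.\tag{6}$$

**Lemma 4.1** (Contraction in a small moment). Let $\gamma=\beta/4$. For $\eta$ small enough, there is $\vartheta\in(0,1)$ such that $\mathbb E\,(Y_1\wedge1)^\gamma\le\vartheta\|F_0\|^\gamma$ whenever $z_0\in\mathcal G_d$.

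**Lemma 4.2** (Quadratic steps recur). There are $p,C_*>0$ such that the following holds for $\eta$ small enough. If $z_0\in\mathcal G_d$, then with probability at least $p$, some $0\le k<N$ satisfies

$$z_{k+1}\notin\mathcal G_d\qquad\text{or}\qquad Y_{k+1}\le C_*\|F_k\|^2/\sigma_d(z_0)^2 .$$

Lemma 4.2 explains how a constant tolerance can give a superlinear rate. The residual collapses once the sketch covers all large singular values, so the solver regularly overshoots (4) by a wide margin. The probability $p$ does not depend on $\sigma_1/\sigma_d$. We now fix $\eta$ so that both lemmas hold.

**Lemma 4.3** (Fast phase). Let $(z^i)$ have level $d\ge1$. Start the method at $z_0=z^i$, and let $\tau=\inf\{k\ge0:z_k\notin\mathcal G_d\}$. For every $\delta>0$ there is $K$ such that, for all large $i$, with probability at least $1-\delta$,

$$Y_k\le g_K(k)\|F_0\|\qquad\text{for all integers }1\le k\le\tau .$$

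For slow sequences, we show that finitely many suitably chosen sketches make one more singular value large. Call a family of sequences converging to $z^\star$ *invariant* if it has two properties:

- It is closed under taking subsequences.
- For every member $(z^i)$ and every $\bar S\in\mathbb R^{N\times N}$, there are matrices $S^i\to\bar S$ such that a subsequence of $z^i+\Delta(z^i,S^i)$ is a member.

**Lemma 4.4** (Escape from the slow phase). Suppose an invariant family contains a slow sequence of level $d$. Then, for every $M$, it contains a sequence along which $\liminf\sigma_{d+1}^2/\|F\|\ge M$.

The sequences of worst starting points turn out to form an invariant family. If their success probability stayed below one, Lemmas 4.3 and 4.4 would raise their level indefinitely, which is impossible. This gives the main result.

**Theorem 4.5** (Local doubly exponential convergence). Let Assumptions 3.1 and 3.2 hold, and let $\theta,\delta\in(0,1)$. There are $K\ge2$ and a neighborhood of $z^\star$ such that, for every $z_0$ in it, with probability at least $1-\delta$,

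$$\|F_k\|+\|z_k-z_{k-1}\|^2\le K\exp\big(1-e^{k/K}\big)\|F_0\|\qquad\text{for all }k\ge1.\tag{7}$$

On this event, $z_k$ converges to a point of $\mathcal Z$ with R-order at least $e^{1/K}>1$.

**Corollary 4.6** (Arbitrary starting points). Let Assumption 3.1 hold, and let $z_0\in\mathbb R^N$ and $\theta\in(0,1)$ be arbitrary. With probability one, if the iterates accumulate at a KKT point $z_\infty$ satisfying Assumption 3.2, then $\|z_k-z_\infty\|\le\exp(-\omega^k)$ for some random $\omega>1$ and all large $k$.

These results concern the rate, and the limit itself may still be critical. For instance, let $f=(x_1^2+x_2^2)/2$ and $c=x_1^2/2$. A run started with $x_1=0$ and $\lambda=-1$ almost surely reaches the critical KKT point in one step.

## 5 An Example

Take $n=m=1$ and $f=c=x^2/2$, a standard model of attraction to a critical multiplier. In the shifted coordinates $z=(x,\mu)$ with $\mu=1+\lambda$,

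$$F(z)=\begin{pmatrix}\mu x\\x^2/2\end{pmatrix}=\tfrac12\Gamma(z)z,\qquad\Gamma(z)=\begin{pmatrix}\mu&x\\x&0\end{pmatrix}.$$

The KKT points are $(0,\mu)$. All satisfy Assumption 3.2, and only the origin is critical. Whenever $x\ne0$, an exact Newton step maps $z$ to $z/2$.

**Proposition 5.1.** For this problem, with unit steps:

(a) For every $\theta\in(0,1)$ and $z_0\ne0$, Algorithm 1 almost surely converges doubly exponentially to a noncritical KKT point.

(b) Suppose any solver returns steps with relative residuals at most $\theta_k$, where $\sum_k\theta_k\le1/12$. If $z_0\neq0$ makes an angle of at most $\pi/8$ with the $x$-axis, then $\|z_{k+1}\|/\|z_k\|\to1/2$.

(c) For every $\theta\in(0,1)$, GMRES started at zero and stopped by (4) gives $z_k=2^{-k}z_0$ on a nonempty open cone of starting points.

Parts (a) and (b) reverse the roles that constant and vanishing tolerances play in Hong et al. (2023). Part (c) shows that a loose tolerance alone is not enough.

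## 6 Conclusion

Nested Gaussian sketching with a constant tolerance converges doubly exponentially near every transversal KKT point, with high probability. This includes critical multipliers at which exact and stabilized Newton methods can converge linearly.

The result has several limits. The constant $K$ comes from a compactness argument and may grow quickly with $N$ and $1/\theta$, so we claim no speedup at practical precision. An outer iteration may use all $N$ sketches, at a cost comparable to a direct solve. We have not treated the memoryless solver or the merit function line search of Hong et al. (2023). Natural next steps are (i) explicit bounds on $K$, (ii) solvers that retain only a few sketches, and (iii) a globalization that preserves the escape mechanism.

## Appendix A. Proofs of Section 3

Let $L\ge1$ be a Lipschitz constant of $\Gamma$ on the ball of radius $2$ around $z^\star$. On this ball the singular values are $L$-Lipschitz, and

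$$\|F(z')-F(z)-\Gamma(z)(z'-z)\|\le L\|z'-z\|^2.\tag{8}$$

We take $U$ of radius less than one, with $\|F\|\le1$ on $U$. The solver commutes with an orthogonal change of coordinates applied to $\Gamma$, $F$ and the columns of $S$. Such a change preserves the law of $S$.

### A.1 Proof of Proposition 3.3

Let the columns of $Z$ be a basis of $\ker G(x^\star)$. The primal parts of the vectors in $E^\star$ form the space $Z\ker(Z^THZ)$. The symmetric matrices of a given rank form a manifold, whose tangent space at $R$ consists of the matrices whose quadratic form vanishes on $\ker R$. Hence Assumption 3.2 holds at $z\in\mathcal Z$ exactly when the map $z\mapsto Z^T(H(z)+W)Z$ on $\mathcal Z$ is transversal at $z$ to the rank manifold containing its value.

As a function of $(z,W)$, this map is a submersion. The parametric transversality theorem (Guillemin & Pollack, 1974, Ch. 2) states that almost every member of a family of maps that is jointly a submersion is transversal to a given submanifold. We apply it to each of the finitely many ranks. ∎

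### A.2 Proof of Lemma 3.4

Choose coordinates in which $\Gamma$ is diagonal, with entries of moduli $\sigma_1\ge\dots\ge\sigma_N$. Let $S_{[j]}$ be the leading $j\times j$ block of $S$, and put

$$\chi=\|S\|\max_j\|S_{[j]}^{-1}\|\ge1 .$$

Solving for the first $j$ coordinates of $y$ in $S_j^Ty=S_j^Ty_{\le j}+S_j^Ty_{>j}$ gives

$$\|y\|\le2\chi\|y_{>j}\|+\|S_{[j]}^{-1}\|\,\|S_j^Ty\|\qquad\text{for all }y.\tag{9}$$

The reciprocal of the norm of a row of $S_{[j]}^{-1}$ is the distance from a column of $S_{[j]}$ to the span of the others. It is therefore distributed as the modulus of a standard normal variable. Together with Markov's inequality for $\|S\|$, this gives $\mathbb P(\chi>M)\le CM^{-1/2}$. So it suffices to prove the conclusion on the event $8\chi^2\epsilon\le\theta$.

Let $1\le j\le\operatorname{rank}\Gamma$. The least singular value of $\Gamma S_j$ is at least $\sigma_j/\|S_{[j]}^{-1}\|$. Hence $S_j^Tr_j=0$ and

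$$u_j=-Q_jv+e_j,\qquad\|e_j\|\le\chi\|e\|/\sigma_j,$$

where $Q_j$ is an orthogonal projector. Since $r_j=\Gamma(v+u_j)+e$, we have $\|(r_j)_{>j}\|\le\sigma_{j+1}\|v\|+2\chi\|e\|$. By (9),

$$\|r_j\|\le2\chi\sigma_{j+1}\|v\|+\tfrac12\theta\|F\|.$$

This bound also holds for $j=0$. It shows that (4) holds at $j=\operatorname{rank}\Gamma$.

Let $j\ge1$ be the stopping index. Failure of (4) at $j-1$ gives $\sigma_j\|v\|\ge\theta\|F\|/(4\chi)\ge2\chi\|e\|$. Thus $\|e_j\|\le\|v\|/2$ and $\|u_j\|\le2\|v\|$. ∎

### A.3 Proof of Lemma 3.5

(i) Otherwise there are $z^i\to z^\star$ with $\rho_i=\rho(z^i)>0$ and $\|F(z^i)\|=o(\rho_i^2)$. Put $h^i=z^i-\hat z^i$. Along a subsequence, $h^i/\rho_i$ tends to a unit vector $t\in\mathcal N^\perp$. Since $F(z^i)=\Gamma(z^\star)h^i+o(\rho_i)$, we get $t\in E^\star$.

For $\mu\in\mathcal N$, the function $\sum_l\mu_lc_l$ and its gradient vanish at $x^\star$. Therefore

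$$\mu^TF(z^i)=\tfrac12(h^i)^TA(\mu)h^i+O(\rho_i^3).$$

It follows that $t^TA(\mu)t=0$ for all $\mu\in\mathcal N$, contradicting Assumption 3.2.

(ii) Let $d^\star=\operatorname{rank}\Gamma(z^\star)$. For $a_0$ and $U$ small, the hypothesis forces $d\ge d^\star$. Decompose $\mathbb R^N=\mathrm{col}\,\Gamma(z^\star)\oplus E^\star\oplus\mathcal N$. For $z\in\mathcal Z$ near $z^\star$, the first diagonal block $\Gamma_{11}(z)$ has a bounded inverse. Block elimination gives

$$\Gamma(z)=R(z)^T\operatorname{diag}\big(\Gamma_{11}(z),\Sigma(z),0\big)R(z),$$

where $\Sigma=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}$, and $R$ and $R^{-1}$ are bounded.

We have $\Sigma(z^\star)=0$. The derivative of $\Sigma$ at $z^\star$ in the direction $\mu$ is the compression of $A(\mu)$ to $E^\star$, so this derivative is onto by Assumption 3.2. By the local submersion theorem, for $z\in\mathcal Z\cap U$ and every small symmetric $\Sigma'$, there is $\bar z\in\mathcal Z$ with

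$$\Sigma(\bar z)=\Sigma',\qquad\|\bar z-z\|\le C\|\Sigma'-\Sigma(z)\|.$$

Obtain $\Sigma'$ from $\Sigma(z)$ by keeping its $d-d^\star$ eigenvalues of largest modulus (all of them, if there are fewer) and zeroing the rest. For $U$ small, the singular values of $\Sigma(z)$ lie below those of $\Gamma_{11}(z)$. Hence $\|\Sigma'-\Sigma(z)\|\le C\sigma_{d+1}(z)$, and $\operatorname{rank}\Gamma(\bar z)\le d$. ∎

### A.4 Proof of Lemma 3.6

We start with an expansion around any $\bar z\in\mathcal Z$ near $z^\star$. Let $d=\operatorname{rank}\Gamma(\bar z)$ and $b=\|z-\bar z\|$. Split $z-\bar z=y+w$ with $w\in\ker\Gamma(\bar z)$ and $y\perp\ker\Gamma(\bar z)$. By (8),

$$\|y\|\le\big(\|F(z)\|+Lb^2\big)/\sigma_d(\bar z).\tag{10}$$

The trapezoidal rule gives $F(z)=\frac12(\Gamma(\bar z)+\Gamma(z))(y+w)+O(b^3)$. Since $\Gamma(\bar z)w=0$, this becomes

$$F(z)=\Gamma(z)\big(y+\tfrac12w\big)+e,\qquad\|e\|\le C\big(b\|y\|+b^3\big).\tag{11}$$

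We now choose $\bar z$. Write $\rho=\rho(z)$ and $F=F(z)$. By enlarging $C$ in the statement, we may assume that $X$ exceeds any fixed constant. Define $M_l=M^{4^l}$ for $0\le l\le N+1$, with $M$ determined by $M_{N+1}=X$.

One of the $N+1$ intervals $(M_l\rho,M_{l+1}\rho]$, $0\le l\le N$, contains no singular value of $\Gamma(\hat z)$. Let $d$ count the singular values above this interval. Since $M_{l+1}\rho\le\rho^{1/2}\le a_0\wedge1$ for $U$ small, Lemma 3.5(ii) applies at $\hat z$. It gives $\bar z$ with

$$b\le CM_l\rho,\qquad\sigma_d(\bar z)\ge M_{l+1}\rho-CM_l\rho\ge\tfrac12M_l^4\rho .$$

In particular, $\operatorname{rank}\Gamma(\bar z)=d$.

Lemma 3.5(i) gives $b^2\le CM_l^2\|F\|$. Using (10) and $M_l^4\rho\le1$, we obtain

$$b\|y\|\le C\|F\|/M_l,\qquad b^3\le CM_l^3\rho\|F\|\le C\|F\|/M_l .$$

By (11), Lemma 3.4 applies with $v=y+w/2$ and $\epsilon=C/M$. With probability at least $1-CM^{-1/4}=1-CX^{-\beta}$, condition (4) is met and $\|\Delta\|\le2b\le CM_N\rho\le X\rho$. ∎

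## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.1

The case $F_0=0$ is trivial. Otherwise $\rho=\rho(z_0)>0$, and $\rho^2\le\eta\|F_0\|$ by (6). Let $\mathcal A$ be the event that (4) is met and $\|\Delta\|\le\rho^{1/2}$. Since $2\gamma=\beta/2$, Lemma 3.6 gives

$$\mathbb P(\mathcal A^c)\le C\rho^{2\gamma},\qquad\mathbb E\big[\|\Delta\|^{2\gamma};\mathcal A\big]\le C\rho^{2\gamma}.$$

On $\mathcal A$, inequality (8) gives $Y_1\le\theta\|F_0\|+(L+1)\|\Delta\|^2$. As $s\mapsto s^\gamma$ is subadditive,

$$\mathbb E(Y_1\wedge1)^\gamma\le(\theta^\gamma+C\eta^\gamma)\|F_0\|^\gamma .$$

The factor is less than one for small $\eta$. ∎

### B.2 Proof of Lemma 4.2

Assume $F_0\ne0$, since otherwise $Y_1=0$. Throughout the proof, use coordinates that diagonalize $\Gamma_0$ as in A.2, and write $\sigma_j=\sigma_j(z_0)$. Consider the statement

$$z_k\in\mathcal G_d,\quad 0<\|F_k\|\le\|F_0\|,\quad\|z_k-z_0\|\le B_k\frac{\|F_0\|}{\sigma_d},\quad\|F_k\|\le B_k\|(F_k)_{>k}\|.\tag{$H_k$}$$

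It holds for $k=0$ with $B_0=1$. We prove two claims:

1. $(H_k)$ forces $k<d$.
2. Given $(H_k)$, with conditional probability at least some $p_k>0$, either the conclusion of the lemma holds at this $k$, or $(H_{k+1})$ holds.

The lemma then follows with $p=p_0\cdots p_{N-1}$. Below, $B$ and $B'$ denote constants depending only on $B_k,L,\theta,N$. They, as well as $B_{k+1}$ and $p_k$, are fixed before $\eta$ is chosen.

*Claim 1.* By $(H_k)$ and (6), $\|\Gamma_k-\Gamma_0\|\le B\eta^2\sigma_d$. So for small $\eta$ we have $\sigma_d(z_k)\ge\sigma_d/2$, and for all $u$,

$$\|(\Gamma_ku)_{>j}\|\le2\sigma_j\|u\|\quad(1\le j\le d),\qquad\|(\Gamma_ku)_{>d}\|\le B\eta\sigma_d\|u\|.\tag{12}$$

Write $F_k=\Gamma_kv+e$, where $v$ lies in the span of the $d$ dominant eigenvectors of $\Gamma_k$ and $e$ is orthogonal to that span. Then $\|v\|\le2\|F_k\|/\sigma_d$. Applying (8) from $z_k$ to $\hat z_k$ and using (6),

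$$\|e\|\le\sigma_{d+1}(z_k)\rho(z_k)+L\rho(z_k)^2\le L\eta\|F_k\|.$$

With (12), this gives

$$\|(F_k)_{>d}\|\le B\eta\|F_k\|.\tag{13}$$

For small $\eta$, this is compatible with $(H_k)$ only if $k<d$.

*Claim 2.* Let $a=(F_k)_{\le k}$, $b=(F_k)_{>k}$ and $\bar S=I-ba^T/\|b\|^2$. Then $\bar S^TF_k=b$, so $\bar S_j^TF_k=0$ for $j\le k$. Since $a$ and $b$ have disjoint supports, $\bar S$ and the inverses of its leading blocks have norm at most $1+B_k$.

Consider the event $\|S-\bar S\|\le\epsilon_k$, where $0<\epsilon_k\le1/(2+2B_k)$ is fixed below. Its conditional probability is at least some $p_k>0$. On this event, $\|S\|$, $\|S_{[j]}^{-1}\|$ and $\chi$ are at most $B$. For $1\le j\le d$ and small $\eta$, the least singular value of $\Gamma_kS_j$ is at least $\sigma_j/B$. Hence

$$S_j^Tr_j=0,\qquad\|u_j\|\le B\|S_j^TF_k\|/\sigma_j .$$

Applying (9) to $\Gamma_ku_j$ and using (12), we get $\|\Gamma_ku_j\|\le B\|S_j^TF_k\|$. For $j\le k$, this is at most $B\epsilon_k\|F_k\|$. We fix $\epsilon_k$ with $B\epsilon_k<1-\theta$, so that (4) fails for all $j\le k$. On the other hand, (9), (12) and (13) give

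$$\|r_d\|\le B\|(r_d)_{>d}\|\le B\eta\|F_k\|\le\theta\|F_k\|.$$

The solver therefore stops at some $j$ with $k<j\le d$. By (9), for some $B'\ge1$,

$$\|\Delta\|\le B\|F_k\|/\sigma_d,\qquad\|r_j\|\le B'\|(r_j)_{>k+1}\|.$$

By (8), $\|F_{k+1}-r_j\|\le L\|\Delta\|^2\le B\eta^2\|F_k\|$. So $\|F_{k+1}\|\le\|F_k\|$ for small $\eta$.

If $\|F_{k+1}\|\le4B'L\|\Delta\|^2$, then $Y_{k+1}\le B\|F_k\|^2/\sigma_d^2$, which is the conclusion of the lemma. Otherwise,

$$\|F_{k+1}\|\le B'\|(F_{k+1})_{>k+1}\|+2B'L\|\Delta\|^2\le B'\|(F_{k+1})_{>k+1}\|+\tfrac12\|F_{k+1}\|.$$

In that case either $z_{k+1}\notin\mathcal G_d$, or $(H_{k+1})$ holds with a suitable $B_{k+1}$. ∎

### B.3 Proof of Lemma 4.3

Constants in this proof may depend on $\delta$, but not on $i$. Since $\|F\|\le1$ on $U$, iterating Lemma 4.1 gives

$$\mathbb E\big[(Y_k\wedge1)^\gamma;\ \tau\ge k\big]\le\vartheta^k\|F_0\|^\gamma .$$

Define $\kappa>0$ by $e^{-\kappa}=\vartheta^{1/(2\gamma)}$. Markov's inequality, applied to this bound and conditionally to Lemma 4.1, yields

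$$\mathbb P\big(\tau\ge k,\ Y_k\wedge1>Be^{-\kappa k}\|F_0\|\big)\le B^{-\gamma}\vartheta^{k/2},$$

$$\mathbb P\big(\tau\ge k,\ Y_k\wedge1>Bk^{2/\gamma}\|F_{k-1}\|\big)\le B^{-\gamma}k^{-2}.$$

Choose $B\ge1$ so that these probabilities sum over $k\ge1$ to at most $\delta/2$. For large $i$ we have $B\|F_0\|<1$, so the truncation at one is inactive outside these events. With probability at least $1-\delta/2$,

$$Y_k\le Be^{-\kappa k}\|F_0\|\quad\text{and}\quad Y_k\le Bk^{2/\gamma}\|F_{k-1}\|\qquad(1\le k\le\tau).\tag{14}$$

On this event, $\|z_k-z_0\|=O(\|F_0\|^{1/2})$ uniformly in $k\le\tau$. Since the level is $d$, for large $i$ we get $\sigma_d(z_k)^2\ge C_*\|F_0\|$ for all $k\le\tau$.

Split the run into consecutive blocks of $N$ steps. Call a block *good* if it starts outside $\mathcal G_d$, or if the event of Lemma 4.2 occurs for the run restarted at its first iterate. Given the past, each block is good with probability at least $p$. By Azuma's inequality and a union bound, there is $l_0$ such that, with probability at least $1-\delta/2$, for every $l$ at least $pl/2-l_0$ of the first $l$ blocks are good.

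Assume that this event and (14) both hold, and put $\Lambda_k=\log(\|F_0\|/Y_k)\in(-\infty,\infty]$. By (14),

$$\Lambda_k\ge\kappa k-\log B\quad(1\le k\le\tau),\qquad\Lambda_{k+1}\ge\Lambda_k-\log\big(B(k+1)^{2/\gamma}\big)\quad(1\le k<\tau).$$

Hence there is a constant $k_0\ge1$ such that $\Lambda_k\ge1$ for $k_0\le k\le\tau$, and $\Lambda_{k+1}\ge2^{-p/(4N)}\Lambda_k$ for $k_0\le k<\tau$.

A good block that starts after $k_0$ and ends before $\tau$ contains a step with $Y_{k+1}\le Y_k^2/\|F_0\|$, that is, $\Lambda_{k+1}\ge2\Lambda_k$. Therefore, for a constant $B'$,

$$\log_2\Lambda_k\ge\frac{pk}{2N}-\frac{pk}{4N}-B'\qquad(k_0\le k\le\tau).$$

Together with $\Lambda_k\ge-\log B$, this implies $\Lambda_k\ge e^{k/K}-1-\log K$ for all $1\le k\le\tau$, once $K$ is large enough. ∎

### B.4 Proof of Lemma 4.4

**Step 1: rescaling.** Let $(z^i)$ be the slow sequence, and put $\ell_i=\rho(z^i)$. By Lemma 3.5(i), $\ell_i^2$ and $\|F(z^i)\|$ are of the same order. Lemma 3.5(ii), applied at $\hat z^i$, gives $\bar z^i\in\mathcal Z$ with $\|z^i-\bar z^i\|=O(\ell_i)$ and $\operatorname{rank}\Gamma(\bar z^i)\le d$. Since $\sigma_d(\bar z^i)/\ell_i\to\infty$, the rank equals $d$ for large $i$.

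We pass to subsequences without relabeling. The orthogonal projectors $\bar P_i$ onto $\ker\Gamma(\bar z^i)$ then converge to the projector $P$ onto a space $\mathcal K=E\oplus\mathcal N$, where $E\subset E^\star$. Let $T[w]$ be the derivative of $\Gamma$ at $z^\star$ in the direction $w$, and set

$$J(w)=P\,T[w]\,P .$$

Then $T[\nu]=A(\nu)$ for $\nu\in\mathcal N$. By symmetry of third derivatives, $J(w)w'=J(w')w$ for $w,w'\in\mathcal K$.

Say that a sequence $(\zeta^i)$ has *profile* $(w,\phi)$ if

$$(\zeta^i-\bar z^i)/\ell_i\to w\in\mathcal K\qquad\text{and}\qquad F(\zeta^i)/\ell_i^2\to\phi .$$

By (10), a subsequence of $(z^i)$ has a profile. The $E$-component of its $w$ has norm one, because $\ell_i=\rho(z^i)$.

We record three facts about a sequence with profile $(w,\phi)$, where the $E$-component $t$ of $w$ is nonzero.

(a) *We have $P\phi=\frac12J(w)w$.* To see this, expand $F(\zeta^i)$ to second order at $\bar z^i$ and apply $\bar P_i$.

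(b) *Let $P_i$ be the spectral projector of $\Gamma(\zeta^i)$ for its $N-d$ eigenvalues of least modulus. Then $P_i\to P$ and $J_i:=\Gamma(\zeta^i)P_i/\ell_i\to J(w)$. In particular, $\sigma_{d+1}(\zeta^i)/\ell_i\to\|J(w)\|$.*

Indeed, $\|\Gamma(\zeta^i)\bar P_i\|=O(\ell_i)$, so $\|(I-P_i)\bar P_i\|=O(\ell_i/\sigma_d(\zeta^i))\to0$. The two projectors have equal rank, so $P_i-\bar P_i\to0$. The matrices $J_i=P_iJ_i$ are bounded, and hence

$$J_i=\bar P_iJ_i+o(1)=\bar P_i\,\frac{\Gamma(\zeta^i)-\Gamma(\bar z^i)}{\ell_i}\,P_i+o(1)\to J(w).$$

(c) *The kernel of $J(w)$ in $\mathcal K$ is $\mathcal N_t=\{\nu\in\mathcal N:J(\nu)t=0\}$, and $\mathcal N_t\ne\mathcal N$.*

Indeed, for $\nu\in\mathcal N$ we have $J(w)\nu=J(\nu)w=J(\nu)t$. By Assumption 3.2, these vectors fill $E$. Since $J(w)$ is symmetric, its kernel is orthogonal to $E$, and the claim follows.

By (c), $J(w)w\ne0$. The column space of $J(w)$ is $\mathcal R=\mathcal K\cap\mathcal N_t^\perp$, and its dimension $q$ is at least two. Let $P_{\mathcal R}$ be the orthogonal projector onto $\mathcal R$.

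**Step 2: one controlled move.** Let a member $(\zeta^i)$ of the family have such a profile, and write $J=J(w)$. Let $\xi\in\mathcal R$ be a unit vector with

$$|\xi^Tw|\,\|J\xi\|<\theta\|Jw\|,\tag{15}$$

and put $a=-\frac12(P_{\mathcal R}-\xi\xi^T)w$. We claim that the family contains a sequence with profile

$$\Big(w+a,\ \ \tfrac12(\xi^Tw)J\xi+\tfrac12T[a]a\Big).\tag{16}$$

Choose a basis $b_1,\dots,b_{q-1}$ of $\mathcal R\cap(J\xi)^\perp$ whose first $q-2$ vectors are also orthogonal to $Jw$. Let the columns of $\bar S$ be a basis of $\mathcal K^\perp$, followed by $b_1,\dots,b_{q-1}$, followed by arbitrary vectors. Take the matrices $S^i\to\bar S$ provided by invariance.

Fix $j=d+l$ with $0\le l\le q-1$. Substitute $u=\ell_iD_iv$, where

$$D_i=P_i+\ell_i\big(\Gamma(\zeta^i)(I-P_i)\big)^\dagger .$$

The matrix $D_i$ is invertible, and $D_i\to P$. The $j$-th least-norm problem becomes

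$$\min_v\|D_iv\|\qquad\text{s.t.}\quad(S^i_j)^T\big((J_i+I-P_i)v+F(\zeta^i)/\ell_i^2\big)=0 .$$

By (a) and (b), its constraints converge to a system equivalent to

$$(I-P)(v+\phi)=0,\qquad b_h^TJ\big(v+\tfrac12w\big)=0\quad(1\le h\le l).\tag{17}$$

The $j$ limiting equations are linearly independent. So for large $i$ the constraints are consistent, and every solution of (17) is a limit of feasible points.

The minimizers $v^i$ are bounded. Indeed, $\|P_iv^i\|\le\|D_iv^i\|$ is bounded by comparison with such feasible points, and the first $d$ constraints then bound $(I-P_i)v^i$. Every cluster point of $(v^i)$ therefore minimizes $\|Pv\|$ subject to (17). It follows that $u_j/\ell_i$ converges to the orthogonal projection of $-w/2$ onto $\operatorname{span}(Jb_1,\dots,Jb_l)$.

For $l=q-2$, this projection is zero. The sketched systems are nested and consistent, so $\|u_j\|$ is nondecreasing in $j$. Hence $u_j=o(\ell_i)$ for all $j\le d+q-2$.

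For $l=q-1$, the span is $\mathcal R\cap\xi^\perp$. Thus

$$u_j/\ell_i\to a,\qquad r_j/\ell_i^2\to Ja+\tfrac12Jw=\tfrac12(\xi^Tw)J\xi .$$

By (15) and (a), the last vector has norm less than $\theta\|\phi\|$. So for large $i$, the solver stops no later than $j=d+q-1$.

If it stops at $d+q-1$ along a subsequence, Taylor expansion gives the profile (16). Otherwise the steps are $o(\ell_i)$ and satisfy (4), so the family contains a sequence with profile $(w,\phi')$ and $\|\phi'\|\le\theta\|\phi\|$. We then repeat the argument with that sequence. Fact (a) gives $\|\phi'\|\ge\frac12\|Jw\|>0$, so this second case can occur only finitely many times. The claim follows.

**Step 3: steering.** Return to the profile of $(z^i)$, for which $\|t\|=1$. By (c), we can write $w=\nu+t+s\mu$, where $\nu\in\mathcal N_t$, $s\in\mathbb R$, and $\mu$ is a unit vector in $\mathcal N\cap\mathcal N_t^\perp$. Put $e_\psi=t\cos\psi+\mu\sin\psi$, and consider the vectors

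$$w=\nu+R\,e_\psi,\qquad R>0,\quad|\psi|<\pi/2 .$$

The initial $w$ has this form, and all these vectors share the same $\mathcal N_t$ and $\mathcal R$.

The matrix $J(\nu)$ annihilates $t$, $\mu$ and $\nu$. So for $\xi=e_{\psi+\pi/2-\alpha}$, condition (15) reads

$$|\sin\alpha|\,\|J(e_\psi)\xi\|<\theta\|J(e_\psi)e_\psi\|.$$

This does not involve $R$, and its right side is positive by (c). On any compact interval of angles in $(-\pi/2,\pi/2)$, it therefore holds for all $|\alpha|\le\alpha_0$, with some $\alpha_0>0$.

The corresponding move leads to $w+a=\nu+\frac R2(e_\psi+\xi\sin\alpha)$. It changes the angle by

$$\arctan\frac{\sin\alpha\cos\alpha}{1+\sin^2\alpha},$$

which covers a fixed neighborhood of zero as $\alpha$ varies. Finitely many moves thus reach any prescribed angle $\psi\in(-\pi/2,\pi/2)$.

One further move with $\alpha=0$ produces the profile $\big(\nu+R'e_\psi,\ \frac12R'^2\,T[e_\psi]e_\psi\big)$ for some $R'>0$. By (b) and $J(\nu)t=0$, along the corresponding sequence

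$$\lim\frac{\sigma_{d+1}^2}{\|F\|}\ \ge\ \frac{2\|J(e_\psi)t\|^2}{\|T[e_\psi]e_\psi\|}.$$

As $\psi\uparrow\pi/2$, the numerator tends to $2\|J(\mu)t\|^2>0$. The denominator is positive and tends to $\|A(\mu)\mu\|=0$. So the ratio can be made larger than $M$. ∎

### B.5 Proof of Theorem 4.5

Let $V_K(z)$ be the probability of (7) for a run started at $z$. It is nondecreasing in $K$ and equals one on $\mathcal Z$. We must show that

$$V_\star:=\lim_{K\to\infty}\ \liminf_{z\to z^\star}V_K(z)$$

equals one. Suppose instead that $V_\star<1$.

Call a sequence $z^i\to z^\star$ *extremal* if $\limsup_iV_K(z^i)\le V_\star$ for every $K$. Extremal sequences exist: choose $z^i$ within $1/i$ of $z^\star$ with $V_i(z^i)\le V_\star+1/i$. They eventually avoid $\mathcal Z$, and their subsequences are extremal. Let $d$ be the largest level of an extremal sequence.

For $K,K'\ge2$ we have $\max\{k/K,k'/K'\}\ge(k+k')/(KK')$. Hence $g_K(k)\,g_{K'}(k')\le g_{KK'}(k+k')$. Given a stopping time $\tau$, let $\mathcal A_K$ be the event that $Y_k\le g_K(k)\|F_0\|$ for all integers $1\le k\le\tau$. The strong Markov property gives

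$$1-V_{KK'}(z_0)\le\mathbb P(\mathcal A_K^c)+\mathbb E\big[1-V_{K'}(z_\tau);\ \mathcal A_K,\ \tau<\infty\big].\tag{18}$$

**Step 1: some extremal sequence of level $d$ is slow.** Let $(z^i)$ be extremal of level $d$. If $d=0$, then (8) and Lemma 3.5(i) give $\|F\|\le(\sigma_1+L\rho)\rho=O(\|F\|^{1/2})\rho$. So the sequence is already slow.

Let $d\ge1$, and take $\tau$ as in Lemma 4.3. For an integer $l>2/(1-V_\star)$, take $K$ from that lemma with $\delta=1/l$, and put $K'=l$. For large $i$, extremality and (18) give

$$\mathbb E\big[1-V_l(z_\tau);\ \mathcal A_K,\ \tau<\infty\big]\ge1-V_\star-2/l>0 .$$

So some outcome in $\mathcal A_K\cap\{\tau<\infty\}$ has $V_l(z_\tau)\le V_\star+2/l$.

On $\mathcal A_K$, both $\|z_\tau-z^i\|^2$ and $\|F(z_\tau)\|$ are at most $\|F(z^i)\|$ times a constant depending on $K$. Taking $i$ large enough, we obtain a point $\zeta^l=z_\tau\notin\mathcal G_d$ with

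$$\|\zeta^l-z^\star\|\le\frac1l,\qquad V_l(\zeta^l)\le V_\star+\frac2l,\qquad\sigma_{d+1}(\zeta^l)+\|F(\zeta^l)\|^{1/2}<\frac{\sigma_d(\zeta^l)}{l}.$$

The sequence $(\zeta^l)$ is extremal. A subsequence has level at least $d$, and hence exactly $d$ by maximality. For large $l$, only the first inequality in (6) can fail at $\zeta^l$. Thus, along this subsequence,

$$\eta\|F\|<(\sigma_{d+1}+\rho)\rho=O(\|F\|^{1/2})\rho ,$$

which means that it is slow.

**Step 2: the extremal sequences form an invariant family.** Let $(z^i)$ be extremal, start the method at $z_0=z^i$, and take $\tau=1$. By Lemmas 3.5(i) and 3.6 and by (8), the ratio $Y_1/\|F_0\|$ is bounded in probability as $i\to\infty$. In particular, $z_1\to z^\star$ in probability.

Fix an integer $l\ge2$ and $\epsilon>0$. Choose $K$ with $\limsup_i\mathbb P(\mathcal A_K^c)\le\epsilon$, and choose $K'\ge l$ with $\liminf_{z\to z^\star}V_{K'}(z)>V_\star-\epsilon$. By (18),

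$$\limsup_i\mathbb E\,V_{K'}(z_1)\le V_\star+\epsilon .$$

Also, $V_{K'}(z_1)\ge V_\star-\epsilon$ with probability tending to one. Apply Markov's inequality to the positive part of $V_{K'}(z_1)-V_\star+\epsilon$, and use $V_l\le V_{K'}$. This gives

$$\limsup_i\mathbb P\big(V_l(z_1)>V_\star+1/l\big)\le2l\epsilon .$$

Since $\epsilon$ is arbitrary, this probability tends to zero.

For any $\bar S$, the event $\|S-\bar S\|\le1/l$ has a positive probability that does not depend on $i$. So for all large $i$, some $S$ in this ball gives both $\|z_1-z^\star\|\le1/l$ and $V_l(z_1)\le V_\star+1/l$. Choosing one such index for each $l$, in increasing order, proves invariance.

**Step 3: contradiction.** By Steps 1 and 2 and Lemma 4.4, for each $l\ge2$ there is an extremal sequence along which $\liminf\sigma_{d+1}^2/\|F\|>l$. From it, pick a point within $1/l$ of $z^\star$ at which $V_l\le V_\star+1/l$ and $\sigma_{d+1}^2\ge l\|F\|$. These points form an extremal sequence, and a subsequence has level greater than $d$. This contradicts the choice of $d$. Hence $V_\star=1$, which proves (7).

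On the event (7), $\|z_k-z_{k-1}\|\le g_K(k)^{1/2}\|F_0\|^{1/2}$. Summing these bounds shows that $z_k$ converges with R-order at least $e^{1/K}$. The limit is a zero of $F$, and it lies in $U$ if $z_0$ is close enough to $z^\star$. By Lemma 3.5(i), it belongs to $\mathcal Z$. ∎

### B.6 Proof of Corollary 4.6

Let $\mathcal D$ be the event that $Y_k\le\exp(-\omega^k)$ for some $\omega>1$ and all large $k$. This event is invariant under time shifts. By the Markov property and Lévy's zero–one law, $\mathbb P_{z_k}(\mathcal D)\to\mathbf 1_{\mathcal D}$ almost surely.

Suppose a subsequence of $(z_k)$ converges to a KKT point satisfying Assumption 3.2. Theorem 4.5, applied at that point, gives $\mathbb P_{z_k}(\mathcal D)\to1$ along the subsequence. So $\mathcal D$ occurs, outside a single null set. Summing the step lengths and decreasing $\omega$ gives the claim. ∎

## Appendix C. Proof of Proposition 5.1

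(a) Since $F=\Gamma z/2$, we have $\Delta=-Qz/2$ for the orthogonal projector $Q=(S_j^T\Gamma)^\dagger S_j^T\Gamma$. Therefore

$$\|z+\Delta\|^2=\|z\|^2-3\|\Delta\|^2\ge\|z\|^2/4 .$$

The iterates are thus bounded, and the steps tend to zero. System (2) is consistent, so (4) is met almost surely. It follows that $(1-\theta)\|F_k\|\le\|\Gamma_k\|\,\|z_{k+1}-z_k\|\to0$.

Every accumulation point is therefore a KKT point, and Corollary 4.6 gives doubly exponential convergence. The bound $\|z_k\|\ge2^{-k}\|z_0\|$ rules out the origin as the limit.

(b) On the cone $\{z\ne0:|\mu|\le|x|\}$, the condition number of $\Gamma$ is at most $3$. If $z_k$ lies in this cone and the step has residual $r$, then

$$z_{k+1}=\tfrac12z_k+\Gamma_k^{-1}r,\qquad\|\Gamma_k^{-1}r\|\le\tfrac32\theta_k\|z_k\|.$$

The direction of the iterate turns by at most $\arcsin(3\theta_k)\le3\pi\theta_k/2$. These angles sum to at most $\pi/8$, so by induction all iterates remain in the cone. Since $\theta_k\to0$, the display gives $\|z_{k+1}\|/\|z_k\|\to1/2$.

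(c) For $x\ne0$, the squared relative residual after one GMRES iteration is

$$1-\frac{(F^T\Gamma F)^2}{\|F\|^2\|\Gamma F\|^2}.$$

This is a continuous function of $\mu/x$, and it equals one at $\mu=0$. So (4) fails after the first iteration whenever $|\mu/x|$ is small enough. The second iteration is exact and gives $z_{k+1}=z_k/2$, which preserves $\mu/x$. ∎
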